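# Variational Rejection Sampling Is Within 1/5 Nat of Optimal at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational rejection sampling (VRS) refines a variational posterior with a smooth accept-reject test. Its basic guarantee says that the KL divergence to the true posterior falls as more proposals are rejected, but not whether those proposals are well spent. We prove, with no moment assumptions, that VRS with $K$ expected proposals is within $c_*(k/K)^2$ nats of every procedure that selects among $k\le K$ expected proposals. The constant $c_*=0.199\ldots$ is the best possible. At equal expected cost, VRS also dominates importance resampling in every $f$-divergence, so its evidence bound is never looser than the importance weighted bound. We lower the constant in the existing bound on the variational gap from $3/2$ to its optimal value, about $0.156$. Finally, we characterize the acceptance functions for which the basic guarantee holds, and find the best one at every level of smoothness.

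## 1 INTRODUCTION

The quality of a variational lower bound is limited by the distance between the approximate and the true posterior. One way to shrink this distance is to draw several proposals and keep one. Importance weighted objectives do so implicitly with a fixed number of proposals (Burda et al., 2016). Variational rejection sampling (Grover et al., 2018) uses a random number, accepting each proposal with a probability given by a sigmoid of its log importance weight plus a threshold $T$.

The main theorem of Grover et al. (2018) states that the KL divergence from the accepted distribution to the posterior is monotone in $T$, and that this distribution moves from the proposal to the posterior as $T$ decreases. The theorem does not compare VRS with any other use of the same computation. Later work bounds the gap under a moment condition (Jankowiak and Phan, 2024) and shows that the best acceptance function for a given budget is a non-differentiable one (Verine et al., 2024). These results, reviewed in Section 2, do not say how much the smooth test loses, or whether another smooth test would lose less.

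In this work, we answer both questions exactly. Let $P$ be the posterior and $R$ the output distribution of VRS at an expected cost of $K$ proposals. Let $G(k)$ be the least KL divergence attainable by any selection procedure with expected cost $k$, even one that knows $P$. Our main result is

$$
\mathtt{KL}(R\Vert P)\le \inf_{1\le k\le K}\Big\{G(k)+c_*\,(k/K)^2\Big\},\qquad c_*=0.199\ldots
$$

The constant does not depend on the dimension, the model or the quality of the proposal, and neither it nor the exponent can be improved. No sampler with a fixed number of proposals satisfies such a bound, whatever the constant.

We then turn to the choice of acceptance function, which Grover et al. (2018) left to future work. Among all functions that satisfy their theorem and have log-curvature at most $L$, a Huber-type function is best for every model, proposal, budget and $f$-divergence at once. With $e^{1/(2L)}$ times the budget it matches every selection procedure, and this factor is optimal.

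## 2 BACKGROUND

Fix a datapoint $\mathbf x$, a model $p_\theta(\mathbf x,\mathbf z)$ with posterior $P$, and a proposal $Q$ with density $q_\phi(\mathbf z|\mathbf x)$. The latent space is arbitrary. We assume throughout that $P$ and $Q$ are mutually absolutely continuous, as the two limits in the theorem of Grover et al. (2018) already require. The log weight

$$
u(\mathbf z)=\log p_\theta(\mathbf x,\mathbf z)-\log q_\phi(\mathbf z|\mathbf x)
$$

is then finite, and $dP/dQ=e^u/p_\theta(\mathbf x)$. We call any pair $(Q,u)$ with $\mathbb E_Q e^u<\infty$ an *instance*. Constant shifts of $u$ can be absorbed into the threshold. A distribution $S$ gives the evidence lower bound $\mathrm{ELBO}(S)=\log p_\theta(\mathbf x)-\mathtt{KL}(S\Vert P)$.

For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit, let $D_f(S\Vert P)=\mathbb E_P f(dS/dP)$. We write $S_1\preceq S_2$, and say that $S_1$ *dominates* $S_2$, if $D_f(S_1\Vert P)\le D_f(S_2\Vert P)$ for all such $f$. This covers total variation and both directions of the KL divergence.

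**Resampled proposals.** An *acceptance function* is a continuously differentiable map $a:\mathbb R\to(0,1]$. We write $\ell=\log a$ and call the Lipschitz constant of $\ell'$ the *curvature* of $a$. The sampler draws from $Q$ until a draw is accepted, accepting $\mathbf z$ with probability $a(u(\mathbf z)+T)$. Its output distribution $R_T$ and its *cost* $K$, the expected number of proposals, satisfy

$$
\frac{dR_T}{dQ}=K\,a(u+T),\qquad K=\frac1{\mathbb E_Q\,a(u+T)}.
$$

The resampled ELBO (R-ELBO) is $\mathrm{ELBO}(R_T)$. Standard VRS uses the sigmoid $\sigma(v)=1/(1+e^{-v})$, which has curvature $1/4$.

**Selection procedures.** A selection procedure observes independent draws $\mathbf z_1,\mathbf z_2,\ldots$ from $Q$, stops at a possibly randomized stopping time $N$, and returns one of the draws it has seen. It may know $P$ and $Q$. The event $\{N\ge i\}$ is independent of $\mathbf z_i$, so the output distribution $S$ satisfies

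$$
S(A)\le\sum_{i\ge1}\Pr(N\ge i,\ \mathbf z_i\in A)=\mathbb E[N]\,Q(A).
$$

Conversely, ordinary rejection sampling produces any $S\le kQ$ at cost $k$. The distributions attainable at cost at most $k$, and the optimal gap, are therefore

$$
\mathcal S_k=\{S: S\le kQ\},\qquad G(k)=\inf_{S\in\mathcal S_k}\mathtt{KL}(S\Vert P).
$$

### 2.1 Guarantees for approximate rejection sampling

For the sigmoid, Sharma et al. (2019) showed that resampling also improves Rényi divergences, and Xu et al. (2026) carried the monotonicity theorem over to implicit proposals. The strongest quantitative result known to us is Proposition 2 of Jankowiak and Phan (2024): if $\xi=\mathbb E_Pe^u<\infty$, then

$$
\mathtt{KL}(R_T\Vert P)<\tfrac32e^T\xi\qquad\text{for }T<-\log(2\xi).\tag{1}
$$

A separate line of work does not ask for differentiability. Block and Polyanskiy (2023) studied the sample complexity of selection in total variation. Verine et al. (2024) proved on finite spaces that the clipped function $\min(1,e^v)$ minimizes every $f$-divergence at a given cost; see also Chen et al. (2026). The clipped function attains our benchmark $G$, but its curvature is infinite.

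**Multi-sample estimators.** The importance weighted bound is $\mathrm{IWAE}_k=\mathbb E\log\big(\frac1k\sum_{i=1}^ke^{u(\mathbf z_i)}\big)$. Sampling importance resampling returns one of the $k$ draws with probability proportional to its weight, and we denote its output distribution by $\mathrm{SIR}_k$. It is known that $\mathrm{ELBO}(\mathrm{SIR}_k)\ge\mathrm{IWAE}_k$ (Cremer et al., 2017; Domke and Sheldon, 2018). Recently, Shin et al. (2026) and Kurennoy et al. (2026) showed that the uniform race and independence Metropolis–Hastings dominate $\mathrm{SIR}_k$ with $k$ proposals. The comparisons between VRS and importance weighting in Grover et al. (2018) and Jankowiak and Phan (2024) are empirical.

## 3 THE COST-ACCURACY TRADE-OFF

We first analyze standard VRS and then vary the acceptance function. All proofs are in the appendix.

### 3.1 Near-optimality of the R-ELBO

Let $\mathrm{kl}(m\Vert n)=m\log\frac mn+(1-m)\log\frac{1-m}{1-n}$, and define

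$$
c_*=\sup_{0<n<m<1}\Big\{(m-n)\log\frac m{m-n}-\mathrm{kl}(m\Vert n)\Big\}.
$$

**Theorem 1.** *We have $0.1991<c_*<0.1993$. For any instance and threshold, let $R_T$ be the resampled proposal of the sigmoid acceptance function, and let $K$ be its cost. Then:*

*(a) For every real $k\in[1,K]$,*
$$
\mathtt{KL}(R_T\Vert P)\le G(k)+c_*(k/K)^2.
$$
*No smaller constant is valid for all instances and thresholds, even with $k=K$. No exponent larger than $2$ is valid with any constant.*

*(b) Every divergence $D_f(R_T\Vert P)$ is a nonincreasing convex function of $K$.*

*(c) $R_T\preceq\mathrm{SIR}_k$ for every positive integer $k\le K$.*

Since $K$ decreases with $T$, part (b) contains the monotonicity theorem of Grover et al. (2018). Part (a) comes from a reduction of the worst case to a latent space with two points. Lemma 3 in the appendix carries out this reduction, and gives the exact worst-case loss for a broad class of acceptance functions at every ratio $k/K$.

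In terms of evidence bounds, Theorem 1 reads as follows.

**Corollary 1.** *In the setting of Theorem 1,*
$$
\text{R-ELBO}\ \ge\ \sup_{S\in\mathcal S_K}\mathrm{ELBO}(S)-c_*
\qquad\text{and}\qquad
\text{R-ELBO}\ \ge\ \mathrm{IWAE}_{\lfloor K\rfloor}.
$$
*Moreover, the R-ELBO tends to $\log p_\theta(\mathbf x)$ as $T\to-\infty$ on every instance.*

The two inequalities hold for each $\theta$, $\phi$ and $\mathbf x$. At a fixed cost they therefore survive averaging over a dataset and maximizing over any model and variational family.

### 3.2 Convergence rates

When the weights have finite moments, the gap can be bounded directly in terms of the threshold. Define

$$
\kappa=\sup_{y>1}\frac{y-1-\log y}{y(y-1)}\approx0.156.
$$

**Theorem 2.** *For the sigmoid acceptance function:*

*(a) If $\xi=\mathbb E_Pe^u<\infty$, then $\mathtt{KL}(R_T\Vert P)\le\kappa\,e^T\xi$ for every $T\in\mathbb R$. Here $\kappa\le3-2\sqrt2$, and $\kappa$ is optimal even when $e^T\xi$ is required to be arbitrarily small.*

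*(b) If $\mathbb E_Pe^{\gamma u}<\infty$ for some $\gamma\in(0,2)$, then $\mathtt{KL}(R_T\Vert P)=o(e^{\gamma T})$ as $T\to-\infty$. If $\mathbb E_Pe^{2u}<\infty$, then*
$$
\mathtt{KL}(R_T\Vert P)=\big(\tfrac12\mathrm{Var}_P(e^u)+o(1)\big)e^{2T}=\frac{\mathrm{Var}_P(dP/dQ)+o(1)}{2K^2}.
$$

Part (a) is the sharp form of Eq. (1), with the restriction on $T$ removed. Part (b) shows that the order $e^T$ is never attained on a fixed instance with $\xi<\infty$.

### 3.3 Optimal acceptance functions

To look for a better test, we first determine which tests preserve the guarantee of Grover et al. (2018). Call an acceptance function *admissible* if $\ell$ is concave, $\ell(+\infty)=0$ and $\ell'(-\infty)=1$.

**Theorem 3.** *For an acceptance function $a$, the following are equivalent:*

*(i) On every instance with two latent states, $\mathtt{KL}(R_T\Vert P)$ is nondecreasing in $T$, the cost tends to $1$ as $T\to+\infty$, and $R_T\to P$ as $T\to-\infty$.*

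*(ii) $a$ is admissible.*

*(iii) On every instance, $R_T\preceq R_{T'}$ whenever $T\le T'$, the cost tends to $1$ as $T\to+\infty$, and $R_T\to P$ in total variation as $T\to-\infty$.*

For admissible $a$, the cost is continuous and monotone in $T$ and takes every value in $(1,\infty)$. Two thresholds with the same cost give the same acceptance probabilities almost surely. We may therefore write $R^a(K)$ for the resampled proposal at cost $K$. We also allow $T=+\infty$, which gives $R^a(1)=Q$.

Exact rejection sampling corresponds to $\ell'=1$, whereas the constraint $a\le1$ forces $\ell'$ to fall to $0$. A good test should keep the slope at $1$ for as long as its curvature permits. For $L>0$, this suggests the *Huber acceptance function* $a_L=e^{\ell_L}$, where

$$
\ell_L(v)=\begin{cases}v,&v\le-\frac1{2L},\\[2pt]-\frac L2\big(v-\frac1{2L}\big)^2,&|v|\le\frac1{2L},\\[2pt]0,&v\ge\frac1{2L}.\end{cases}
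$$

This quadratic smoothing of a kink is classical (Huber, 1964; Nesterov, 2005). The next theorem shows that it is optimal for rejection sampling.

**Theorem 4.** *The function $a_L$ is admissible and has curvature $L$. On every instance:*

*(a) $R^{a_L}(K)\preceq R^a(K)$ for every $K\ge1$ and every admissible $a$ with curvature at most $L$.*

*(b) If $K\ge e^{1/(2L)}k$, then $R^{a_L}(K)\preceq S$ for every $S\in\mathcal S_k$.*

*(c) For $1\le k\le K$,*
$$
\mathtt{KL}(R^{a_L}(K)\Vert P)\le G(k)+\frac18\Big(\frac1{\sqrt{2L}}-\sqrt{\log(K/k)}\Big)_+^4 .
$$
*For $L=1/4$, the left side is also at most $G(K)+0.09$.*

*The factor $e^{1/(2L)}$ in (b) cannot be lowered by any acceptance function with curvature at most $L$, even one that is not admissible and is chosen with knowledge of the instance.*

At the curvature of the sigmoid, the Huber function thus dominates standard VRS at every cost and more than halves its worst-case loss. It also dominates the other smoothings $(1+e^{-tv})^{-1/t}$ suggested by Grover et al. (2018), at their curvature $L=t/4$. At equal cost, its loss is at most $1/(32L^2)$.

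The sigmoid does not satisfy (b) with any finite factor. It never returns $P$ exactly unless $P=Q$, whereas $P\in\mathcal S_k$ for some $k$ whenever the weights are bounded.

## 4 LEARNING ALGORITHM

Using $a_L$ in place of the sigmoid changes only one scalar function in the VRS learning algorithm.

### 4.1 Gradient estimation

Lemma 1 of Grover et al. (2018) concerns unnormalized densities $\gamma_p,\gamma_r$ of $P,R$ on a finite latent space. It states that

$$
\nabla\mathrm{ELBO}(R)=\mathbb E_R[\nabla\log\gamma_p]+\mathtt{COV}_R\big(\log(\gamma_p/\gamma_r),\,\nabla\log\gamma_r\big).
$$

Take $\gamma_p=p_\theta(\mathbf x,\cdot)$ and $\gamma_r=q_\phi\,a(u+T)$ with $T$ fixed, and put $A=u-\ell(u+T)$. This gives

$$
\begin{aligned}
\nabla_\phi\text{R-ELBO}&=\mathtt{COV}_R\big(A,\ (1-\ell'(u+T))\,\nabla_\phi\log q_\phi\big),\\
\nabla_\theta\text{R-ELBO}&=\mathbb E_R[\nabla_\theta\log p_\theta(\mathbf x,\mathbf z)]+\mathtt{COV}_R\big(A,\ \ell'(u+T)\,\nabla_\theta\log p_\theta(\mathbf x,\mathbf z)\big).
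\end{aligned}
$$

The curvature is the Lipschitz constant of the factors that multiply the scores, which is why we use it to measure smoothness. For the Huber function, $\ell_L'(v)$ is $\frac12-Lv$ clipped to $[0,1]$.

### 4.2 Threshold selection

Our guarantees hold at every threshold. They therefore apply conditionally on a threshold chosen from earlier samples, such as by the quantile heuristic of Grover et al. (2018), with $K$ the cost of the chosen threshold. Note that $K$ counts proposals per accepted sample. It does not include tuning $T$ or estimating the normalizing constant, and a covariance estimate uses at least two accepted samples.

## 5 DIAGNOSTIC EXAMPLES

Two examples on the latent space $\{0,1\}$ show how the budget enters the comparison with multi-sample methods.

**A fixed number of proposals.** Let $Q$ be uniform and $P(0)=\epsilon$. Then $G(2)=0$, so Theorem 1 bounds the gap of VRS by $4c_*/K^2$ for all $K\ge2$, uniformly in $\epsilon$. A procedure that uses at most $n$ proposals must return $0$ when all of them equal $0$. Its gap is therefore at least $2^{-n}\log(1/\epsilon)-\log2$, which is unbounded as $\epsilon\to0$. Hence importance resampling, the uniform race and Metropolis–Hastings have no analogue of Theorem 1(a) at any fixed budget.

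**Unequal budgets.** The condition $k\le K$ in the comparison with importance weighting cannot be relaxed. Let $Q(1)=\epsilon$, $u(0)=0$ and $u(1)=D>0$. Then $\mathrm{IWAE}_k\ge(1-(1-\epsilon)^k)D-\log k$. Every $S\in\mathcal S_K$ has $\mathrm{ELBO}(S)=\mathbb E_Su-\mathtt{KL}(S\Vert Q)\le K\epsilon D$. If $k>K$, the first quantity is larger once $\epsilon$ is small and $D$ is then taken large.

## 6 CONCLUSION

We strengthened the monotonicity theorem for variational rejection sampling to a sharp comparison with every procedure that selects among independent proposals. The sigmoid test loses less than a fifth of a nat, and at equal expected cost its bound is at least as tight as the importance weighted one. Among admissible tests of a given curvature, the Huber test is uniformly best.

These results concern the sampled distribution and the value of the objective. We have not analyzed gradient variance or run training experiments, and the choice of $L$ that best balances accuracy against ease of optimization remains open.

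## References

- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.
- Chen, Z., Liu, H., Zhou, Y., Zheng, H., and Chen, B. (2026). Jackpot: Optimal budgeted rejection sampling for extreme actor-policy mismatch reinforcement learning. arXiv:2602.06107.
- Cremer, C., Morris, Q., and Duvenaud, D. (2017). Reinterpreting importance-weighted autoencoders. *ICLR Workshop*.
- Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.
- Grover, A., Gummadi, R., Lázaro-Gredilla, M., Schuurmans, D., and Ermon, S. (2018). Variational rejection sampling. *AISTATS*. arXiv:1804.01712.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35.
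- Jankowiak, M. and Phan, D. (2024). Reparameterized variational rejection sampling. *AISTATS*. arXiv:2309.14612.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13.
- Kurennoy, A., Yarullin, R., and Reid, F. (2026). Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.
- Sharma, R., Kumar, A., and Rai, P. (2019). Refined α-divergence variational inference via rejection sampling. arXiv:1909.07627.
- Shin, S., Pang, J., and Jun, K.-S. (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.
- Verine, A., Pydi, M. S., Negrevergne, B., and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. *AISTATS*. arXiv:2311.00460.
- Xu, J., Li, S., Chen, W., Li, J., Lin, Z., Zeng, D., Ding, X., Paisley, J., and Zhao, Q. (2026). Implicit variational rejection sampling. *UAI*. arXiv:2606.14235.

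# Appendix

## A Proofs of theoretical results

### A.1 Theorem 1

The proof rests on three lemmas about a general admissible function $a$, which are reused for Theorems 3 and 4.

Admissibility gives $0\le\ell'\le1$, with $\ell'>0$ exactly where $a<1$. Hence $a$, restricted to $\{a<1\}$, has a continuously differentiable increasing inverse $\Phi:(0,1)\to\mathbb R$. For $\alpha\in(0,1)$, define

$$
s(\alpha)=\ell'(\Phi(\alpha)),\qquad I(\alpha)=\alpha s(\alpha),\qquad H(\alpha)=\int_0^\alpha\Big(\frac1{I(y)}-\frac1y\Big)dy,
$$

and set $s(1)=I(1)=0$. Then $s$ is nonincreasing, $H$ is nondecreasing, $\ell'=s(a)$, $a'=I(a)$ and $\Phi'=1/I$. For the sigmoid,

$$
s(\alpha)=1-\alpha,\qquad I(\alpha)=\alpha(1-\alpha),\qquad H(\alpha)=-\log(1-\alpha).
$$

The first lemma turns an inequality between slopes into dominance. Its second step is the single-crossing argument of Karlin and Novikoff (1963). Shin et al. (2026) and Kurennoy et al. (2026) use monotonicity of the density ratio in a similar way.

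**Lemma 1.** *Let $a$ be admissible. Let $S$ be a distribution with $dS/dQ=K\,b(u)$, where $b:\mathbb R\to(0,1]$ is locally Lipschitz and $(\log b)'\le s(b)$ almost everywhere on $\{b<1\}$. Then $R^a(K)\preceq S$.*

*Proof.* If $K=1$, both distributions equal $Q$. Otherwise, let $T$ be a threshold with cost $K$, and write $R=R_T$ and $\tilde a(v)=a(v+T)$.

We first show that there are no $v<v'$ with $\tilde a(v)>b(v)$ and $\tilde a(v')<b(v')$. Suppose there are, and let $v''\in(v,v')$ be the first point after $v$ where $\tilde a=b$. On $[v,v'']$ we have $b\le\tilde a\le\tilde a(v')<1$. Thus $\Phi\circ b$ is Lipschitz there, with derivative $b'/I(b)\le1$ almost everywhere. It follows that

$$
v''+T=\Phi(b(v''))\le\Phi(b(v))+v''-v<\Phi(\tilde a(v))+v''-v=v''+T,
$$

a contradiction.

Let $v_0=\inf\{v:\tilde a(v)>b(v)\}$. Then $\tilde a\le b$ to the left of $v_0$ and $\tilde a\ge b$ to the right. If $v_0$ is infinite, one probability density lies above the other, so $R=S$. Otherwise, the densities of $R$ and $S$ with respect to $P$ are $g_1(u)$ and $g_2(u)$, where

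$$
g_1(v)=Kp_\theta(\mathbf x)e^{-v}\tilde a(v),\qquad g_2(v)=Kp_\theta(\mathbf x)e^{-v}b(v).
$$

Since $\ell'\le1$, the function $g_1$ is nonincreasing. Let $f'$ be the right derivative of $f$, and put $c=f'(g_1(v_0))$. Both $f'(g_1)-c$ and $g_2-g_1$ are nonnegative to the left of $v_0$ and nonpositive to the right. Therefore

$$
f(g_2)\ge f(g_1)+f'(g_1)(g_2-g_1)\ge f(g_1)+c\,(g_2-g_1).
$$

The last term has mean zero under $P$, which proves the claim. ∎

**Lemma 2.** *For admissible $a$, the map $K\mapsto D_f(R^a(K)\Vert P)$ is nonincreasing. If $I$ is concave on $(0,1]$, the map is also convex.*

*Proof.* Let $T'$ have cost $k\le K$, and put $b=(k/K)\,a(\cdot+T')$. Then $(\log b)'=s(a(\cdot+T'))\le s(b)$, so Lemma 1 gives $R^a(K)\preceq R^a(k)$.

For convexity, let $K=\pi_1K_1+\pi_2K_2$ be a convex combination, and let $T_i$ have cost $K_i$. The mixture $S=\sum_i\pi_iR^a(K_i)$ has density $Kb(u)$ with respect to $Q$, where $b=\sum_i(\pi_iK_i/K)\,a(\cdot+T_i)$. The coefficients sum to one, so concavity of $I$ gives $b'\le I(b)$. By Lemma 1 and convexity of $f$,

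$$
D_f(R^a(K)\Vert P)\le D_f(S\Vert P)\le\sum_i\pi_iD_f(R^a(K_i)\Vert P).\qquad∎
$$

For $\beta\in(0,1]$, let $\Delta_a(\beta)$ be the least constant such that

$$
\mathtt{KL}(R^a(K)\Vert P)\le G(\beta K)+\Delta_a(\beta)
$$

for all instances and all $K\ge1/\beta$. The third lemma computes this constant.

**Lemma 3.** *Let $a$ be admissible, with $I$ concave and $H$ finite on $(0,1)$. Then*

$$
\Delta_a(\beta)=\sup_{0<n<m<1}F_\beta(m,n),\qquad F_\beta(m,n)=(m-n)H(\beta n/m)-\mathrm{kl}(m\Vert n).\tag{2}
$$

*The function $\varphi_\beta(y)=\log y+(1-y)H(\beta y)$ is concave on $(0,1)$, and for every $\lambda>0$,*

$$
\sup_{0<y<1}\{\varphi_\beta(y)-\lambda y\}\le-1-\log\lambda\quad\Longrightarrow\quad\Delta_a(\beta)\le\lambda-1-\log\lambda.\tag{3}
$$

*Finally, $\Delta_a(\beta)\le H(\beta)^2/8$, where $H(1)$ denotes the left limit.*

*Proof.* **Concavity.** Differentiating gives

$$
\varphi_\beta'(y)=1-H(\beta y)+\frac{\beta-\beta y}{I(\beta y)}.
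$$

Since $I$ is concave and $I(\beta)\ge0$, the ratio $I(\alpha)/(\beta-\alpha)$ is nondecreasing on $(0,\beta)$. Hence $\varphi_\beta'$ is nonincreasing. We also record that

$$
F_\beta(m,n)=m\,\varphi_\beta(n/m)+(1-m)\log\frac{1-n}{1-m},\tag{4}
$$

and that $\sup F_\beta\ge0$, by letting $n\uparrow m$.

**An identity for the loss.** The case $K=1$ is trivial, so let $R=R_T$ have cost $K$ with $T$ finite. The function $h(v)=v-\ell(v)$ has $0\le h'\le1$ and $(h\circ\Phi)'=H'$. Since $H$ is finite, so is $h(-\infty)$. Put

$$
\eta=h(u+T)-h(-\infty)\ge0.
$$

Then $\eta=H(a(u+T))$ wherever $a(u+T)<1$. Moreover $\eta$ is at most a constant plus $u_+$, so it is integrable under $Q$, and hence under any distribution with bounded density relative to $Q$.

We have $dR/dP=e^{-\eta}/C$ for a constant $C$. Thus every $S\in\mathcal S_K$ satisfies $\mathtt{KL}(S\Vert P)=\mathtt{KL}(S\Vert R)-\mathbb E_S\eta-\log C$. Applying this to $R$ and to any $S\in\mathcal S_{\beta K}$ with finite divergence gives

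$$
\mathtt{KL}(R\Vert P)-\mathtt{KL}(S\Vert P)=\mathbb E_Q\Big[(t-r)\eta+t\log\frac rt\Big],\qquad r=\frac{dR}{dQ},\quad t=\frac{dS}{dQ}.\tag{5}
$$

**Upper bound.** We may assume $S\ne R$. Let $E=\{t>r\}$, $m=S(E)$ and $n=R(E)$, so that $0<n<m\le1$.

On $E$, put $y=r/t\in(0,1)$. The constraint $t\le\beta K$ gives $a(u+T)=r/K\le\beta y$, and hence $\eta\le H(\beta y)$. The integrand in Eq. (5) is therefore at most $t\varphi_\beta(y)$. Under $S(\cdot\mid E)$ the mean of $y$ is $n/m$, so by Jensen's inequality $E$ contributes at most $m\varphi_\beta(n/m)$.

Off $E$, we have $(t-r)\eta\le0$. By the log-sum inequality, the complement of $E$ contributes at most $(1-m)\log\frac{1-n}{1-m}$, read as $0$ if $m=1$. By Eq. (4), the total is at most $F_\beta(m,n)$, or its limit as $m\uparrow1$. This proves $\Delta_a(\beta)\le\sup F_\beta$.

**Lower bound.** Fix $0<n<m<1$ and let $K$ be large. On the latent space $\{1,2\}$, set

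$$
Q(1)=\frac m{\beta K},\qquad\alpha_1=\frac{\beta n}m,\qquad\alpha_2=\frac{1-n}{K\,Q(2)},\qquad u(i)=\Phi(\alpha_i),\qquad T=0.
$$

The acceptance rate is $Q(1)\alpha_1+Q(2)\alpha_2=1/K$, and $R=(n,1-n)$. The distribution $S=(m,1-m)$ belongs to $\mathcal S_{\beta K}$ for large $K$. By Eq. (5),

$$
\mathtt{KL}(R\Vert P)-\mathtt{KL}(S\Vert P)=(m-n)\big(H(\alpha_1)-H(\alpha_2)\big)-\mathrm{kl}(m\Vert n).
$$

As $K\to\infty$ we have $H(\alpha_2)\to0$, so this tends to $F_\beta(m,n)$. This proves Eq. (2).

**The two estimates.** Under the hypothesis of (3), both $\varphi_\beta(y)$ and $\log y$ are at most $\lambda y-1-\log\lambda$ on their domains. Substituting into Eq. (4) gives $F_\beta\le\lambda-1-\log\lambda$. Finally, Pinsker's inequality gives $F_\beta\le(m-n)H(\beta)-2(m-n)^2\le H(\beta)^2/8$. ∎

We now specialize to the sigmoid, for which $I$ is concave and $H$ is finite on $(0,1)$.

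*Proof of Theorem 1.* **Part (a).** Write $\Delta=\Delta_\sigma$. By Eq. (2), $\Delta(1)=c_*$, so no smaller constant works for $k=K$. We must bound $c_*$ and show that $\Delta(\beta)\le c_*\beta^2$.

Here $\varphi_\beta(y)=\log y-(1-y)\log(1-\beta y)$, and

$$
\varphi_\beta'(y)=\frac1y+\log(1-\beta y)+\frac{\beta(1-y)}{1-\beta y},\qquad
\varphi_\beta''(y)=-\frac1{y^2}-\frac\beta{1-\beta y}-\frac{\beta(1-\beta)}{(1-\beta y)^2}\le-1.
$$

For any $y_0\in(0,1)$, the supremum in (3) is therefore at most

$$
B=\varphi_\beta(y_0)-\lambda y_0+\tfrac12\big(\varphi_\beta'(y_0)-\lambda\big)^2.
$$

With $y_0=0.82$, direct evaluation to six decimals gives:

| $\beta$ | $\lambda$ | $\varphi_\beta(y_0)$ | $\varphi_\beta'(y_0)$ | $B$ | $-1-\log\lambda$ | $\lambda-1-\log\lambda$ |
|---|---|---|---|---|---|---|
| $1$ | $0.494$ | $0.110213$ | $0.504714$ | $-0.294810$ | $-0.294780$ | $0.199220$ |
| $0.7$ | $0.66$ | $-0.044854$ | $0.661971$ | $-0.586052$ | $-0.584485$ | $0.075515$ |

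In both rows $B<-1-\log\lambda$. Hence $c_*<0.1993$ and $\Delta(0.7)<0.0756$. In the other direction, $c_*\ge F_1(0.85,0.697)=0.19914\ldots>0.1991$.

Each $F_\beta(m,n)$ is convex in $\beta$, so $\Delta$ is convex. We split $(0,1]$ into three ranges.

- For $\beta\le1/3$, we use the last claim of Lemma 3 and the fact that $-\log(1-\beta)/\beta$ increases. This gives $\Delta(\beta)\le\frac98\log^2(3/2)\,\beta^2<0.185\beta^2$.
- For $1/3\le\beta\le0.7$, consider the line $c_*(0.8\beta-0.16)$. At $1/3$ it exceeds $0.0212$, while $\Delta(1/3)<0.0206$. At $0.7$ it exceeds $0.0796>\Delta(0.7)$. By convexity, it lies above $\Delta$ on this range.
- For $0.7\le\beta\le1$, consider the line $c_*(2\beta-1)$. It exceeds $0.0796>\Delta(0.7)$ at $0.7$ and equals $\Delta(1)$ at $1$, so it lies above $\Delta$ on this range.

The two lines are the tangents to $c_*\beta^2$ at $0.4$ and at $1$, so both lie below that parabola. Hence $\Delta(\beta)\le c_*\beta^2$ on $(0,1]$.

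For the exponent, take $m=1/2$ and $n=1/2-\beta/4$. Since $H(\alpha)\ge\alpha$,

$$
\Delta(\beta)\ge\frac{\beta^2}4\Big(1-\frac\beta2\Big)+\frac12\log\Big(1-\frac{\beta^2}4\Big)=\frac{\beta^2}8+O(\beta^3).
$$

**Part (b)** is Lemma 2.

**Part (c).** For $k=1$ we have $\mathrm{SIR}_1=Q$, and Lemma 2 applies. For $k\ge2$, let $V=\log\sum_{i=2}^ke^{u(\mathbf z_i)}$. By symmetry, $\mathrm{SIR}_k$ has density $k\,b_0(u)$ with respect to $Q$, where $b_0(v)=\mathbb E\,\sigma(v-V)$. Jensen's inequality gives

$$
b_0'(v)=\mathbb E\big[\sigma(v-V)(1-\sigma(v-V))\big]\le b_0(v)(1-b_0(v)).
$$

Thus $b=(k/K)b_0$ satisfies $(\log b)'\le1-b_0\le1-b=s(b)$, and Lemma 1 applies. ∎

*Proof of Corollary 1.* The first inequality is part (a) with $k=K$. The second follows from part (c) and the known inequality $\mathrm{ELBO}(\mathrm{SIR}_k)\ge\mathrm{IWAE}_k$, whose proof we recall. Let $w_i=(dP/dQ)(\mathbf z_i)$ and $W=\frac1k\sum_iw_i$. The density of $\mathrm{SIR}_k$ with respect to $P$ at $\mathbf z$ is $\mathbb E[1/W\mid\mathbf z_1=\mathbf z]$. Convexity of $y\log y$ and symmetry give

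$$
\mathtt{KL}(\mathrm{SIR}_k\Vert P)\le\mathbb E\Big[\frac{w_1}W\log\frac1W\Big]=-\mathbb E\log W=\log p_\theta(\mathbf x)-\mathrm{IWAE}_k.
$$

For the limit, $P(\cdot\mid u\le j)$ lies in some $\mathcal S_k$, and its divergence $-\log P(u\le j)$ tends to $0$ as $j\to\infty$. Hence $G(k)\to0$ as $k\to\infty$. Since $K\to\infty$ as $T\to-\infty$, part (a) with $k=\sqrt K$ completes the proof. ∎

### A.2 Theorem 2

*Proof.* Let $X=e^{u+T}$ and $Y=1+X$. Then $dR_T/dP=\mu/Y$, where $\mu=1/\mathbb E_P[1/Y]=\mathbb E_{R_T}Y$.

**Part (a).** Let $\Lambda(y)=\log y/(y-1)$, with $\Lambda(1)=1$. This function is decreasing, and $\kappa=\sup_{y>1}(1-\Lambda(y))/y$. We claim that

$$
\Lambda(\mu)-\Lambda(y)\le\kappa\,y/\mu\qquad\text{for all }\mu,y\ge1.\tag{6}
$$

For $y\le\mu$ the left side is nonpositive. For $y>\mu$, note that $\Lambda(e^v)=v/(e^v-1)$ has second derivative

$$
\frac{e^v\,[(v-2)e^v+v+2]}{(e^v-1)^3}.
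$$

The bracket and its derivative vanish at $0$, and its second derivative is $ve^v$. Hence $\Lambda(e^v)$ is convex for $v\ge0$. This gives $\Lambda(\mu)-\Lambda(y)\le\Lambda(1)-\Lambda(y/\mu)\le\kappa y/\mu$, proving (6).

Using $\mathbb E_{R_T}[Y-1]=\mu-1$ and then (6),

$$
\begin{aligned}
\mathtt{KL}(R_T\Vert P)&=\log\mu-\mathbb E_{R_T}\log Y=\mathbb E_{R_T}\big[(Y-1)(\Lambda(\mu)-\Lambda(Y))\big]\\
&\le\kappa\,\mathbb E_{R_T}\big[(Y-1)Y/\mu\big]=\kappa\,\mathbb E_PX=\kappa e^T\xi.
\end{aligned}
$$

The inequality $\log(1+x)\ge2x/(2+x)$ gives $\kappa\le\sup_{x>0}x/((1+x)(2+x))=3-2\sqrt2$.

For the remaining claims, put $\chi(g)=g\log g-g+1\ge0$ and $\bar g=1/\mu=\mathbb E_P[1/Y]$. Expanding the definition of the divergence gives

$$
\bar g\,\mathtt{KL}(R_T\Vert P)=\mathbb E_P\psi(X)-\chi(\bar g),\qquad\psi(x)=\chi\Big(\frac1{1+x}\Big)=\frac{x-\log(1+x)}{1+x}.\tag{7}
$$

To see that $\kappa$ is optimal, fix $x>0$. Let $X=x$ with $P$-probability $\delta$ and $X=\delta^2$ otherwise, which is realized by taking $Q\propto P/X$. As $\delta\to0$, we have $e^T\xi=\delta x+o(\delta)$ and $\chi(\bar g)=O(\delta^2)$. By Eq. (7), the gap is $\delta\psi(x)+o(\delta)$. The ratio tends to $\psi(x)/x$, whose supremum over $x$ is $\kappa$.

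**Part (b).** As $T\to-\infty$, we have $\bar g\to1$. Also $\psi(x)\le\min(1,x^2/2)\le x^\gamma$ for $\gamma\in(0,2]$, and $\psi(x)\sim x^2/2$ as $x\to0$.

For $\gamma<2$, dominated convergence gives $e^{-\gamma T}\mathbb E_P\psi(X)\to0$, and Eq. (7) gives the claim. For $\gamma=2$, it gives

$$
e^{-2T}\mathbb E_P\psi(X)\to\tfrac12\mathbb E_Pe^{2u},\qquad e^{-T}(1-\bar g)\to\mathbb E_Pe^u.
$$

Since $\chi(\bar g)\sim(1-\bar g)^2/2$, Eq. (7) yields the first expression. The second follows from $1/K=\mathbb E_Q[X/Y]=e^Tp_\theta(\mathbf x)\,\bar g$. ∎

### A.3 Theorem 3

*Proof.* Let $h(v)=v-\ell(v)$, so that $dR_T/dP\propto e^{-h(u+T)}$. It is clear that (iii) implies (i).

**(i) implies (ii).** The limit of the cost gives $\ell(+\infty)=0$. Convergence to $P$ on an instance with log weights $0$ and $1$ gives $h(T+1)-h(T)\to0$ as $T\to-\infty$.

On a finite space, differentiating as in Grover et al. (2018) gives

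$$
\frac d{dT}\mathtt{KL}(R_T\Vert P)=\mathtt{COV}_{R_T}\big(h(u+T),\,h'(u+T)\big).
$$

Taking two states with log weights $v,v'$ and $T=0$, we obtain

$$
(h(v)-h(v'))(h'(v)-h'(v'))\ge0\qquad\text{for all }v,v'.\tag{8}
$$

Suppose $h'(v)<0$ for some $v$. Since $h(+\infty)=+\infty$, the function $h$ attains its minimum over $[v,\infty)$ at some $v'>v$. There $h(v')<h(v)$ and $h'(v')=0$, contradicting (8). So $h$ is nondecreasing.

Now let $v<v'$. If $h(v)<h(v')$, then (8) gives $h'(v)\le h'(v')$. Otherwise $h$ is constant on $[v,v']$ and both derivatives vanish. Thus $h$ is convex and $\ell$ is concave. Finally, $0\le h'(T)\le h(T+1)-h(T)\to0$ as $T\to-\infty$, so $\ell'(-\infty)=1$.

**(ii) implies (iii).** The cost is nonincreasing in $T$, so the dominance claim is Lemma 2. The cost tends to $1$ by bounded convergence.

As $T\to-\infty$, the function $e^{h(T)-h(u+T)}$ tends to $1$ pointwise, because $h'(-\infty)=0$. Since $0\le h'\le1$, it is at most $1+e^{-u}$, and $\mathbb E_Pe^{-u}=1/p_\theta(\mathbf x)<\infty$. It therefore converges to $1$ in $L^1(P)$, and so does its normalized version $dR_T/dP$. ∎

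### A.4 Theorem 4

*Proof.* Admissibility and the value of the curvature follow from the formula for $\ell_L'$ in Section 4.1. Direct computation gives

$$
s_L(\alpha)=\min\Big\{1,\sqrt{2L\log(1/\alpha)}\Big\},\qquad H_L(\alpha)=\Big(\frac1{\sqrt{2L}}-\sqrt{\log(1/\alpha)}\Big)_+^2.
$$

We use a standard inequality for smooth functions. If an acceptance function has curvature at most $L$, then $0\ge\ell(v+\ell'(v)/L)\ge\ell(v)+\ell'(v)^2/(2L)$. That is,

$$
\ell'(v)^2\le2L\log(1/a(v)).\tag{9}
$$

**Part (a).** If $a$ is admissible, then $\ell'\le1$, so (9) gives $\ell'\le s_L(a)$. Let $T$ be a threshold at which $a$ has cost $K$, and apply Lemma 1 to $a_L$ with $b=a(\cdot+T)$.

**Part (b).** For $k=1$ we have $S=Q$, and Lemma 2 applies. For $k>1$, choose $c>0$ by continuity so that $dS^*/dQ=\min(k,c\,dP/dQ)$ integrates to one.

We first check that $S^*\preceq S$ for all $S\in\mathcal S_k$. This is the theorem of Verine et al. (2024), and we include an argument valid on general spaces. Let $g^*$ and $g$ be the densities of $S^*$ and $S$ with respect to $P$. Then $g^*\le c$, and wherever $g^*<c$ the constraint $S\le kQ$ gives $g\le g^*$. Hence

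$$
f(g)\ge f(g^*)+f'(g^*)(g-g^*)\ge f(g^*)+f'(c)(g-g^*),
$$

and integrating against $P$ proves the claim.

Now $dS^*/dQ=Kb(u)$ with $b(v)=\min(k,ce^v/p_\theta(\mathbf x))/K$. Since $b\le k/K\le e^{-1/(2L)}$, we have $s_L(b)=1\ge(\log b)'$ almost everywhere. Lemma 1 gives $R^{a_L}(K)\preceq S^*\preceq S$.

**Part (c).** With $x=\log(1/\alpha)$, the derivative of $\alpha\sqrt{\log(1/\alpha)}$ is $\sqrt x-1/(2\sqrt x)$, which decreases in $\alpha$. So $I_L(\alpha)=\alpha s_L(\alpha)$ is a minimum of two concave functions, and Lemma 3 applies. The displayed bound is $\Delta_{a_L}(\beta)\le H_L(\beta)^2/8$ with $\beta=k/K$.

For $L=1/4$ and $\beta=1$, take $y_0=0.84$ and $\lambda=0.635$. To six decimals, $\varphi_1(y_0)=-0.015421$ and $\varphi_1'(y_0)=0.651795>\lambda$. By concavity, for all $y\in(0,1)$,

$$
\varphi_1(y)-\lambda y\le\varphi_1(y_0)-\lambda y_0+(\varphi_1'(y_0)-\lambda)(1-y_0)<-0.5461.
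$$

Since $-1-\log\lambda>-0.5459$, implication (3) gives $\Delta_{a_L}(1)\le\lambda-1-\log\lambda<0.09$.

**Optimality of the factor.** Let $-u$ be a standard exponential variable under $Q$. Then $dP/dQ=2e^u\le2$, so $P\in\mathcal S_2$. A resampled proposal that dominates every member of $\mathcal S_2$ must therefore equal $P$. By continuity, its acceptance function satisfies $a(v+T)=Ce^v$ for all $v\le0$, where $C=a(T)$. Hence $\ell'(T)=1$, and (9) gives $C\le e^{-1/(2L)}$. The cost is then $2/C\ge2e^{1/(2L)}$. ∎
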